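# Convexity-Preserving Robust Regression with Separable Losses: Exact Outlier Thresholds under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable outlier-robust regression of Yukawa, Kaneko, Suzuki, and Yamada pairs the minimax concave (MC) loss with a regularizer that keeps the objective convex. We determine how many outliers this strategy can correct. The signal has root-mean-square amplitude at most one, the outliers are adversarial with magnitude at least $r$, and the objective must be convex for every observation vector.

We first allow any continuous loss of the residuals and any regularizer. For every design with full column rank and no zero row, one explicit margin governs recovery. The MC loss succeeds if the margin is positive, and every loss has an error floor if it is negative. For tall Gaussian designs this gives a closed-form threshold, which exceeds the threshold $0.239$ of least absolute deviation if and only if $r>\sqrt{2\pi}$. The clean fraction required decays only like $r^{-1/2}$.

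We then allow general per-sample losses. For tall Gaussian designs of large dimension, we obtain the threshold for exact recovery as a variational formula. It exceeds $0.239$ if and only if $r>2\sqrt{2\ln2}$. Beyond that ratio, a linear program outperforms every loss of the residuals. The best convex loss needs a clean fraction of only $e^{-(1+o(1))r^2/8}$, an exponent that no estimator can improve.

## I. Introduction

The aim of this article is to measure how much robustness a nonconvex loss can provide when the whole objective has to stay convex. There are two parts. The first finds the limit of losses that depend only on the residual, and shows that the MC loss attains it. The second finds the limit of a much larger class and constructs losses that attain it.

### A. Background

A convexity-preserving model offsets the negative curvature of one term by the positive curvature of another [3], [4]. Yukawa, Kaneko, Suzuki, and Yamada [1] used this principle to build stable outlier-robust regression (SORR); see also [5]. The MC loss [2] ignores large residuals, and a Tikhonov term restores convexity. They derived the exact convexity condition and argued, with supporting experiments, that SORR resolves the tradeoff between robustness and tractability. They did not determine how many outliers it tolerates.

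The natural benchmark is least absolute deviation (LAD) [6]. For tall Gaussian designs, LAD corrects any fraction of adversarial errors below $\alpha_0\approx0.239$, and no larger fraction. This is due to Dwork, McSherry, and Talwar [7]; see also Karmalkar and Price [8]. The $\ell_p$ losses with $p<1$ do better but give up convexity [8], [9].

Lower bounds for convex losses are known for corrupted inputs [10], for specially constructed input distributions [11], and for planted regression [12]. For random noise, the best convex loss is found in [13], and nonconvex losses are analyzed in [14]. To our knowledge, no earlier work gives a recovery threshold over all convexity-preserving losses and regularizers, or its dependence on the size of the outliers.

### B. Contributions — Part I

*(Q1) Can SORR be made more robust by changing its loss of the residuals or its regularizer?*

- For a fixed design, the sign of a margin $\Delta$ decides whether any such model can recover the signal, apart from the boundary case $\Delta=0$. When $\Delta>0$, the MC loss does so (Proposition 1).
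- For tall Gaussian designs, we obtain the threshold in closed form (Corollary 1). There is no gain over LAD until the outliers exceed $\sqrt{2\pi}\approx2.507$ times the signal amplitude, even without noise.

### C. Contributions — Part II

*(Q2) Is this limit caused by convexity, or by the restriction to residuals?*

- For tall Gaussian designs of large dimension, we find the threshold for exact recovery over all convexity-preserving models with per-sample losses (Proposition 2).
- Within this class, convexity rules out any gain over LAD up to the ratio $2\sqrt{2\ln2}\approx2.355$. Above that ratio, the restriction to residuals is costly: the clean fraction required decays polynomially in $r$ with it, and like a Gaussian tail without it (Proposition 3).

### D. Notation and mathematical tools

The matrix $A\in\mathbb R^{m\times n}$ has full column rank and nonzero rows $a_i^\top$. On $\mathbb R^m$ we use the normalized inner product $\langle u,w\rangle:=u^\top w/m$ and its norm $\|\cdot\|$, and we set $\|x\|_A:=\|Ax\|$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are unnormalized. The MC loss is
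$$\phi_\gamma(t):=\int_0^{|t|}(1-u/\gamma)_+\,du,\qquad \gamma\in(0,\infty].$$
It is 1-Lipschitz, and $\phi_\gamma(t)+t^2/(2\gamma)$ is convex.

Let $Z,Z'$ be independent standard normal variables with density $\varphi$. For $\alpha\in(0,1)$, define $\tau_\alpha$ by $\Pr(|Z|>\tau_\alpha)=\alpha$, and put
$$Q_\alpha:=\mathbb E\big[|Z|;|Z|>\tau_\alpha\big]=\sqrt{2/\pi}\,e^{-\tau_\alpha^2/2},\qquad P_\alpha:=\sqrt{2/\pi}-Q_\alpha .$$
Let $\mathcal E(v):=\operatorname{erfc}\sqrt{-\ln(1-v)}$, a decreasing function on $(0,1)$. Then $\alpha<\mathcal E(v)$ if and only if $P_\alpha>\sqrt{2/\pi}\,v$. The LAD threshold is $\alpha_0:=\mathcal E(1/2)$.

A *Gaussian* design has i.i.d. standard normal entries, and it is *tall* if $n/m\to0$. "W.h.p." means with probability tending to one as $m\to\infty$.

**Lemma 1.** *Let $A$ be tall and Gaussian, and let $f:\mathbb R^2\to\mathbb R$ be continuous with at most linear growth. Then, in probability, $A^\top A/m-I\to0$ in operator norm and*
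$$\sup_{\|x\|_2,\|v\|_2\le2}\Big|\frac1m\sum_if(a_i^\top x,a_i^\top v)-\mathbb Ef(a_1^\top x,a_1^\top v)\Big|\to0 .$$

*Proof.* The first claim is standard [16]. For Lipschitz $f$ and fixed $(x,v)$, Gaussian concentration bounds the probability of a deviation $\delta$ by $2e^{-c\delta^2m}$. Take a union bound over a $\delta$-net of size $(C/\delta)^{2n}$. This suffices because both terms are $O(1)$-Lipschitz in $(x,v)$ when $A^\top A\preceq4mI$. A general $f(z,\zeta)$ is within $\delta(1+z^2+\zeta^2)$ of a Lipschitz function for every $\delta>0$. ∎

## II. The Limit of Residual Models

### A. Problem formulation

Fix $r>0$ and a family $\mathcal S$ of subsets of $\{1,\dots,m\}$ that contains a nonempty set. The observation $y=Ax_\star+o$ is *admissible for* $x_\star$ if

- $\|x_\star\|_A\le1$,
- $o$ is supported in some $S\in\mathcal S$, and
- every nonzero entry of $o$ has magnitude at least $r$.

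Thus $r$ is the guaranteed outlier-to-signal ratio. By *outlier fraction* $\alpha$ we mean $\mathcal S=\{S:|S|\le\alpha m\}$.

**Definition 1.** A *separable model* is a family of objectives
$$J_y(x)=\frac1m\sum_{i=1}^m\ell_i(y_i,a_i^\top x)+R(x)\tag{1}$$
that is convex in $x$ for every $y\in\mathbb R^m$. Here $\ell_i:\mathbb R^2\to\mathbb R$ is continuous in its second argument, and $R:\mathbb R^n\to(-\infty,\infty]$ is proper. These functions need not be convex. They may depend on $A$, $r$, and $\mathcal S$, but they are fixed before $y$ is seen.

A *residual model* is one with $\ell_i(y_i,z)=\rho(y_i-z)$ for a single function $\rho$.

Let $\operatorname{err}(J)$ be the supremum of $\|\hat x-x_\star\|_A$ over all admissible data and all minimizers $\hat x$ of $J_y$. It is infinite if a minimizer fails to exist. The model is *exact* if $\operatorname{err}(J)=0$.

**Example 1 (SORR).** SORR minimizes, over $x$ and a noise variable $e$,
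$$\mu\sum_i\phi_{\gamma'}(y_i-a_i^\top x-e_i)+\frac{\|x\|_2^2}{2\sigma_x^2}+\frac{\|e\|_2^2}{2\sigma_\varepsilon^2}.$$
This is jointly convex when $\mu(\sigma_\varepsilon^2+\sigma_x^2\lambda_{\max}(A^\top A))\le\gamma'$ [1, Prop. 3]. Minimizing over $e$ first shows that SORR is then a residual model.

### B. Optimality of the MC loss for a fixed design

Any concavity in the loss has to be offset by curvature of the regularizer throughout its domain.

**Lemma 2.** *Consider a residual model in which $\operatorname{dom}R$ has more than one point. There is $\kappa\in\mathbb R$ such that $\rho_0(t):=\rho(t)+\kappa t^2/2$ and $R_0:=R-\kappa\|\cdot\|_A^2/2$ are both convex.*

*Proof.* Write $D_hf(t):=f(t+h)+f(t-h)-2f(t)$ and $b(h):=\inf_tD_h\rho(t)$. We use the identity
$$D_{Nh}f(t)=\sum_{|j|<N}(N-|j|)\,D_hf(t+jh),\tag{2}$$
whose weights sum to $N^2$. Taking $N=\lfloor H/h\rfloor$ and using continuity gives
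$$\limsup_{h\downarrow0}\,b(h)/h^2\le D_H\rho(t)/H^2\qquad\text{for all }t\text{ and }H>0.$$
Hence $b(h)/h^2$ tends to its infimum as $h\downarrow0$. Call this infimum $-\kappa\in[-\infty,\infty)$.

The set $\operatorname{dom}R=\operatorname{dom}J_y$ is convex. Let $x\pm d$ belong to it. Since $D_dJ_y(x)\ge0$ and the $y_i$ can be chosen separately,
$$D_dR(x)\ge-\frac1m\sum_ib(|a_i^\top d|).$$
Apply this with step $d/N$, sum by (2), and let $N\to\infty$. We get $D_dR(x)\ge\kappa\|d\|_A^2$. Thus $\kappa$ is finite, and $\rho_0$ and $R_0$ are midpoint convex.

The function $\rho_0$ is continuous. The function $R_0$ differs from $J_0$ by a continuous function, so it is continuous on every open segment in its domain. Both are therefore convex. ∎

For $z\in\mathbb R^m$, let $q_S(z):=\frac1m\sum_{i\in S}|z_i|$ and $p_S(z):=\frac1m\sum_{i\notin S}|z_i|$. Define the *margin*
$$\Delta:=\max_{\theta\in[0,1]}\ \min_{\substack{z\in\operatorname{range}A,\ \|z\|=1\\ S\in\mathcal S}}\Big[p_S(z)-(1-\theta)\,q_S(z)-\frac\theta r\Big].\tag{3}$$
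Positivity at $\theta=0$ is the classical recovery condition for LAD. Raising $\theta$ discounts the outliers, at the price $\theta/r$ in shrinkage.

**Proposition 1 (Limit of residual models).**

*(a) Every residual model satisfies $\operatorname{err}(J)\ge-\Delta/8$.*

*(b) Suppose that $\Delta>0$. Let $\theta$ attain (3), and set $\gamma:=r/\theta\in[r,\infty]$. Then*
$$J_y(x)=\frac1m\sum_i\phi_\gamma(y_i-a_i^\top x)+\frac{\|x\|_A^2}{2\gamma}\tag{4}$$
*is an exact residual model. If any noise $\varepsilon$ is added to admissible data, every minimizer satisfies $\|\hat x-x_\star\|_A\le2\|\varepsilon\|_1/(m\Delta)$.*

*Proof.* Part (a) is proved in Appendix A.

For (b), convexity follows from that of $\phi_\gamma(t)+t^2/(2\gamma)$. Differentiate (4) at $x_\star$ in a direction $v$ with $\|v\|_A=1$, and put $z=Av$. A clean sample contributes $|z_i|/m$, an outlier at least $-(1-\theta)|z_i|/m$, and the regularizer at least $-1/\gamma$. The derivative is thus at least $\Delta$, and convexity gives
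$$J_y(x)-J_y(x_\star)\ge\Delta\|x-x_\star\|_A\qquad\text{for all }x.$$
Adding $\varepsilon$ to $y$ changes the objective uniformly by at most $\|\varepsilon\|_1/m$, which yields the error bound. ∎

Zhang [2] characterized the MC function as the least concave scalar penalty with a prescribed initial slope and flattening point. Proposition 1 is a counterpart for recovery, in which the regularizer is optimized as well. Matching the quadratic term to $A$ mirrors Selesnick's choice for the generalized MC penalty [3].

### C. The Gaussian threshold

Define
$$\alpha_{\rm res}(r):=\mathcal E\Big(\min\Big\{\frac12,\frac{\sqrt{\pi/2}}r\Big\}\Big),\qquad\Delta_\infty:=\max\Big\{P_\alpha-Q_\alpha,\ P_\alpha-\frac1r\Big\}.\tag{5}$$
The number $\Delta_\infty$ has the sign of $\alpha_{\rm res}(r)-\alpha$.

**Corollary 1.** *Let $A$ be Gaussian, and fix $r>0$ and the outlier fraction $\alpha\in(0,1)$.*

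*(a) If $\alpha>\alpha_{\rm res}(r)$ and $n\le m$, then w.h.p. every residual model has $\operatorname{err}(J)\ge|\Delta_\infty|/9$.*

*(b) If $\alpha<\alpha_{\rm res}(r)$ and $A$ is tall, then w.h.p. $\Delta\ge\Delta_\infty/2$, so that (4) is exact.*

*Proof.* (a) In (3), take $z$ to be the normalized first column and $S$ to index its $\lfloor\alpha m\rfloor$ largest magnitudes. Then $p_S\to P_\alpha$ and $q_S\to Q_\alpha$. The bracket is affine in $\theta$, so $\Delta\le\Delta_\infty+o(1)$.

(b) By Lemma 1, uniformly over unit vectors $z\in\operatorname{range}A$ and sets with $|S|\le\alpha m$,
$$q_S(z)\le\alpha\tau_\alpha+\frac1m\sum_i(|z_i|-\tau_\alpha)_+=Q_\alpha+o(1),\qquad p_S(z)+q_S(z)=\sqrt{2/\pi}+o(1).\tag{6}$$
Hence $\Delta\ge\Delta_\infty-o(1)$. ∎

In particular, $\alpha_{\rm res}(r)=\alpha_0$ exactly when $r\le\sqrt{2\pi}$. Expanding $\mathcal E$ at zero gives
$$1-\alpha_{\rm res}(r)\sim(8/\pi)^{1/4}\,r^{-1/2}\qquad(r\to\infty).$$

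**Remark 1 (SORR reaches the threshold).** In Example 1, put $\beta:=\mu\sigma_\varepsilon^2$ and choose the parameters so that $\gamma'-\beta=\mu\sigma_x^2\lambda_{\max}=\gamma$. If $\theta=0$, use a small positive $\theta$ instead, which lowers the margin arbitrarily little.

After division by $\mu m$, the regularizer is $\lambda_{\max}\|x\|_2^2/(2m\gamma)$. The loss is $t^2/(2\beta)$ for $|t|\le\beta$ and $\beta/2+\phi_\gamma(|t|-\beta)$ otherwise, so it is within $\beta/2$ of $\phi_\gamma$. The proof of Proposition 1(b) then bounds the error by
$$\frac{2\|\varepsilon\|_1/m+\beta}{\Delta-(\operatorname{cond}(A^\top A)-1)/\gamma}$$
whenever the denominator is positive. For tall Gaussian designs, the condition number tends to one. Thus tuned SORR has arbitrarily small noiseless error below $\alpha_{\rm res}(r)$, and no residual model does above it.

**Remark 2 (Nonadversarial positions).** Let $\mathcal S$ consist of one set of size $\lfloor\alpha m\rfloor$, independent of $A$. The outlier values remain adversarial. Applying Lemma 1 to the two blocks of rows replaces $(P_\alpha,Q_\alpha)$ by $\sqrt{2/\pi}\,(1-\alpha,\alpha)$. The threshold of residual models becomes $\max\{1/2,\,1-\sqrt{\pi/2}/r\}$, so the critical ratio is again $\sqrt{2\pi}$.

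## III. The Limit of All Separable Models

### A. A family of convex losses

A *profile* is a nondecreasing function $U:\mathbb R\to\mathbb R$ with $U(t)+U(-t)\ge0$ for all $t$. It generates the loss
$$\ell_U(y,z):=\int_0^{|z-y|}U\big(\varsigma y+\max\{t,r\}\big)\,dt,\qquad\varsigma:=\operatorname{sgn}(z-y).\tag{7}$$
The slope in $z$ is nondecreasing on each side of $y$, and it jumps at $y$ by $U(y+r)+U(-y+r)\ge0$. Hence $\ell_U(y,\cdot)$ is convex.

**Example 2.** The profile $U\equiv1$ gives LAD. The profile $U(t)=t/r$ gives $\phi_r(y-z)+(z^2-y^2)/(2r)$, which is (4) with $\gamma=r$ up to a constant.

### B. The exact threshold

An *attack of size* $\alpha$ is a triple $\omega=(c,\sigma,\chi)$. Here $c,\sigma\ge0$ satisfy $0<s:=\sqrt{c^2+\sigma^2}<1$. The *mark* $\chi$ is a $\{0,1\}$-valued random variable, coupled arbitrarily with $(Z,Z')$, such that $\Pr(\chi=0)\le\alpha$. The pair $(c,\sigma)$ locates the signal relative to an error direction, and $\chi=1$ indicates a clean sample.

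With $X:=|Z|$ and $W:=cX+\sigma Z'$, define
$$G(U,\omega):=\mathbb E\big[X\{\chi\,U(r-W)-(1-\chi)\,U(W)\}\big],\tag{8}$$
$$\alpha_{\rm sep}(r):=\sup\Big\{\alpha\in(0,1):\ \inf_{\omega\text{ of size }\alpha}G(U,\omega)>0\ \text{ for some bounded profile }U\Big\}.\tag{9}$$
We will also write $G=G_1-G_0$, where
$$G_1:=\mathbb E[\chi V],\qquad V:=X\{U(r-W)+U(W)\}\ge0,\qquad G_0:=\mathbb E[XU(W)].$$

**Proposition 2 (Limit of separable models).** *Let $A$ be Gaussian, and fix $r>0$ and the outlier fraction $\alpha\in(0,1)$.*

*(a) If $\alpha>\alpha_{\rm sep}(r)$, there is $n_0=n_0(\alpha,r)$ such that, for $n_0\le n\le m$, w.h.p. no separable model is exact.*

*(b) If $\alpha<\alpha_{\rm sep}(r)$, there is a bounded Lipschitz profile $U$ such that, for tall $A$, the model $J_y(x)=\frac1m\sum_i\ell_U(y_i,a_i^\top x)$ is exact w.h.p. Under additional noise $\varepsilon$, its error is then at most $C(\alpha,r)\|\varepsilon\|_1/m$.*

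*Proof.* Part (a) is proved in Appendix B.

For (b), take $U$ as in (9), and let $g(c,\sigma):=\inf_\chi G$. A monotone function is continuous almost everywhere, and $W$ has a density. By dominated convergence, $G$ is therefore continuous in $(c,\sigma)\ne0$, uniformly in $\chi$. Hence $g\ge g_0>0$ on $\{c,\sigma\ge0,\ 0<s^2\le1+2\delta\}$ for some $\delta\in(0,1)$.

Convolve $U$ with the $N(0,\delta)$ density. The result is a bounded Lipschitz profile, and the effect on $G$ is to add $\delta$ to $\sigma^2$. For the new profile, $g\ge g_0$ whenever $s^2\le1+\delta$. This includes negative $c$, because the integrand in (8) is nonincreasing in $W$.

The best $\chi$ keeps the smallest values of $V$, so
$$g(c,\sigma)=\max_{0\le t\le T}\big\{t(1-\alpha)-\mathbb E[(t-V)_++XU(W)]\big\},\qquad T:=2\tau_\alpha\sup|U|.\tag{10}$$

Take admissible data and a direction $v$ with $\|v\|_2=1$. Put
$$z_i=a_i^\top x_\star,\qquad\zeta_i=a_i^\top v,\qquad X_i=|\zeta_i|,\qquad W_i=-z_i\operatorname{sgn}\zeta_i .$$
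For fixed $(x_\star,v)$, the pair $(X_i,W_i)$ has the law of $(X,W)$ with $c=-x_\star^\top v$ and $s=\|x_\star\|_2$. W.h.p., $s^2\le1+\delta$ for all admissible signals.

The directional derivative of a clean sample's loss is $X_iU(r-W_i)$. At an outlier, the slope of the loss is $U(z_i)$ or $-U(-z_i)$, so the directional derivative is at least $-X_iU(W_i)$. For every $t\ge0$ it follows that
$$J_y'(x_\star;v)\ge t(1-\alpha)-\frac1m\sum_i\big[(t-V_i)_++X_iU(W_i)\big].$$
Apply Lemma 1 on a fine finite grid of $t\in[0,T]$, and use (10). W.h.p. the derivative is at least $g_0/2$ for all $x_\star$, $o$, and $v$. Since $\ell_U$ is Lipschitz in $y$ uniformly in $z$, we conclude as in Proposition 1(b). ∎

Thus regularizers, nonconvex summands, and design-dependent losses together cannot raise the threshold above that of a single convex loss of the form (7).

### C. Evaluating the threshold

**Proposition 3.** *Let $r_0:=2\sqrt{2\ln2}$.*

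*(a) If $r\le r_0$, then $\alpha_{\rm sep}(r)=\alpha_0$.*

*(b) If $r>r_0$, then $\alpha_{\rm sep}(r)\ge\mathcal E(e^{-r^2/8})>\alpha_{\rm res}(r)$. For tall Gaussian designs and $\alpha<\mathcal E(e^{-r^2/8})$, the following linear program is exact w.h.p.:*
$$\min_x\sum_{i:\,|y_i|<r/2}|y_i-a_i^\top x|.\tag{11}$$

*(c) If $r>2$, then*
$$\Pr(Z>r/2)\le1-\alpha_{\rm sep}(r)\le4r\,e^{-r^2/8}.$$
*For Gaussian designs with $1-\alpha<\Pr(Z>r/2)$, w.h.p. no estimator of any kind is exact.*

*Proof.* (a) The profile $U\equiv1$ gives $G\ge P_\alpha-Q_\alpha$, so $\alpha_{\rm sep}\ge\alpha_0$.

Conversely, let $\tau:=\tau_{\alpha_0}=r_0/2$. Take $\sigma=0$ and $\chi=1\{X\le\tau\}$, and let $c\uparrow1$. For any bounded profile,
$$\inf_\omega G\le\mathbb E[XU(2\tau-X);X\le\tau]-\mathbb E[XU(X);X>\tau].$$
The two terms integrate $U$ against measures of equal mass on $[\tau,\infty)$. Up to the factor $\sqrt{2/\pi}$, their masses above $\tau+v$ are $1-e^{-(\tau-v)_+^2/2}$ and $e^{-(\tau+v)^2/2}$.

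The first mass vanishes for $v\ge\tau$. For $0\le v\le\tau$, it is at most the second exactly when
$$e^{-v^2/2}\cosh(\tau v)\ge1 .$$
The logarithm of the left side is concave in $v^2$, because $\tanh(u)/u$ is decreasing. Its endpoint values are $0$ and $\ln(17/16)$, so the inequality holds. Since $U$ is nondecreasing, $\inf_\omega G\le0$ at size $\alpha_0$.

(b) Use the notation $z_i,\zeta_i$ of the previous proof. A sample with $|z_i|<r/2$ is retained in (11) exactly when it is clean. The directional derivative of (11) at $x_\star$, divided by $m$, is therefore at least
$$\frac1m\sum_{o_i=0}|\zeta_i|-\frac1m\sum_{|z_i|\ge r/2}|\zeta_i| .$$
By Lemma 1, applied to continuous majorants of the indicator, the second sum involves at most a fraction $\Pr(|Z|\ge r/2)+o(1)$ of the rows. By (6), the difference is uniformly at least $P_\alpha-\sqrt{2/\pi}\,e^{-r^2/8}-o(1)$. This proves exactness.

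Since (11) is a separable model, Proposition 2(a) gives the bound on $\alpha_{\rm sep}$. The strict inequality holds because $e^{-r^2/8}<1/2$ and $re^{-r^2/8}\le2/\sqrt e<\sqrt{\pi/2}$.

(c) Take $U(t):=\min\{1,e^{r(t-r)/2}\}$. Then
$$V\ge Xe^{-r|W|/2},\qquad U(W)\le e^{r|W|/2-r^2/2}.$$
The pair $(X,|W|)$ has the law of $(|Z|,|cZ+\sigma Z'|)$. For $f\ge0$ and $b>0$, a Gaussian change of mean gives
$$\mathbb E\big[f(X)e^{b|W|}\big]\le2e^{b^2/2}\,\mathbb Ef(|Z+bc|).\tag{12}$$
In particular, $G_0\le(r+2)e^{-3r^2/8}$.

Put $\nu:=1-2/r$. Since $\Pr(|Z+bc|\le u)\le u$, we have $\mathbb E|Z+bc|^{-\nu}\le1/(1-\nu)$. Then (12) gives $\mathbb EV^{-\nu}\le re^{\nu^2r^2/8}$. With $t:=e^{-r^2/4}$, Markov's inequality yields $\Pr(V\le t)\le\sqrt e\,re^{-r^2/8}$. Every attack therefore satisfies
$$G\ge t\big[1-\alpha-(\sqrt e\,r+r+2)e^{-r^2/8}\big].$$
This is positive when $1-\alpha\ge4re^{-r^2/8}$, which proves the upper bound.

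Now suppose that $1-\alpha<\Pr(Z>r/2)$. Choose $x$ with $\|x\|_2$ slightly below one, and put $z=Ax$. W.h.p. $\|x\|_A\le1$, and there are two disjoint sets of $\lceil(1-\alpha)m\rceil$ rows on which $|z_i|\ge r/2$. Let $y$ equal $z$ on the first set, $-z$ on the second, and a very large value elsewhere. This $y$ is admissible for both $x$ and $-x$, so no estimator is exact. Proposition 2(b) then gives the lower bound. ∎

**Remark 3 (Scope).** Some structure such as (1) is needed for any lower bound, since $\|x-T(y)\|_2^2$ is convex in $x$ for every estimator $T$. Our bounds on models do not cover nonseparable losses or multistage procedures. The dimension condition in Proposition 2(a) is also needed: for $n=1$, the median of the $y_i/a_i$ is exact for all $\alpha<1/2$.

## IV. Numerical Examples

Table I evaluates the closed forms above. No simulation is involved.

**Table I. Thresholds on the outlier fraction for tall Gaussian designs.**

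| $r$ | LAD | Best residual model | Program (11) | Upper bound for any estimator |
|---|---|---|---|---|
| 2 | 0.239 | 0.239 | — | 0.841 |
| 2.5 | 0.239 | 0.239 | at least 0.268 | 0.894 |
| 3 | 0.239 | 0.298 | at least 0.375 | 0.933 |
| 5 | 0.239 | 0.447 | at least 0.764 | 0.994 |
| 10 | 0.239 | 0.605 | at least 0.997 | $1-2.9\times10^{-7}$ |

To correct 90% outliers, a residual model needs $r>159$, whereas $r=6.3$ suffices for (11).

In the units of [1], the critical ratio $\sqrt{2\pi}$ is a signal-to-outlier ratio of about $-8$ dB. The experiments in [1] show SORR starting to improve below about $-12$ dB. They use $m=2n$ and random outliers, so the comparison is only qualitative.

## V. Concluding Remarks

For tall Gaussian designs and adversarial outliers, tuned SORR reaches the best threshold available to any loss of the residuals with any convexity-preserving regularizer. That threshold improves on LAD only for outliers well above the signal level. In large dimension, nearly the same critical ratio applies to exact recovery by every separable model. For larger outliers, losses that use the response itself do much better, and they attain the optimal exponent for the clean fraction.

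Two questions remain open. We have no closed form for (9) when $r>r_0$. Also, Proposition 2(a) excludes exact recovery but, unlike Proposition 1(a), gives no quantitative error floor.

## Appendix A: Proof of Proposition 1(a)

Let $\eta:=\operatorname{err}(J)$. Since $\Delta\ge-1$, we may assume $\eta<1/8$. We may also assume $r\ge1$. Indeed, for $r\le1$ the maximum in (3) is attained at $\theta=0$, and raising $r$ to one only removes admissible data.

**Step 1: An inequality for two signals.** Since $\eta<1$, the domain of $R$ has more than one point. Take $\kappa,\rho_0,R_0$ from Lemma 2, and set $\psi(t):=\partial\rho_0(t)-\kappa t$. Inequalities involving $\psi$ are meant for all its elements. Convexity of $\rho_0$ gives
$$\psi(t')\ge\psi(t)-\kappa(t'-t)\qquad(t'>t).\tag{A.1}$$

Fix a unit vector $z\in\operatorname{range}A$ and admissible data $y^\pm=\pm z+o^\pm$. Write the minimizers as $A\hat x^\pm=\pm z+e^\pm$, so that $\|e^\pm\|\le\eta$. Up to a constant,
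$$J_y(x)=\frac1m\sum_i\rho_0(y_i-a_i^\top x)+\kappa\langle y,Ax\rangle+R_0(x).$$
The subdifferential sum rule applies because $\rho_0$ is finite. It gives $u_i^\pm\in\psi(o_i^\pm-e_i^\pm)$ with
$$\tfrac1mA^\top(u^\pm-\kappa A\hat x^\pm)\in\partial R_0(\hat x^\pm).$$
Define
$$w:=\frac{u^+-u^-}2,\qquad d:=z+\frac{e^+-e^-}2,\qquad\bar e_i:=\frac{|e_i^+|+|e_i^-|}2 .$$
Then $\|d-z\|\le\|\bar e\|\le\eta$, and monotonicity of $\partial R_0$ yields
$$\kappa\|d\|^2\le\langle w,d\rangle.\tag{A.2}$$

**Step 2: $\psi$ is bounded.** Pick an index $i$ in some member of $\mathcal S$, and let $z$ maximize $z_i$ over the unit vectors of $\operatorname{range}A$. Then $|e_i^\pm|\le\eta z_i$, so $d_i\ge(1-\eta)z_i>0$. Also $|e_j^\pm|<\sqrt m$ for all $j$.

Suppose that elements of $\psi(t_k)$ tend to $+\infty$. Since $\psi$ is locally bounded, $|t_k|\to\infty$. Use $o^+=0$ and the single outlier $o_i^-=t_k+\sqrt m$. By (A.1), $u_i^-\to+\infty$, while all other terms in (A.2) stay bounded. This contradicts (A.2). For elements tending to $-\infty$, use $o^-=0$ and $o_i^+=t_k-\sqrt m$ instead.

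Hence $\psi$ is bounded, and (A.1) forces $\kappa\ge0$.

**Step 3: Normalization.** Let
$$h_+:=\sup_{|t+r|\ge r}\psi(t),\qquad h_-:=\inf_{|t-r|\ge r}\psi(t).$$
Both ranges contain zero, so $h_+\ge h_-$. By moving a linear term between $\rho$ and $R$, we may assume $h_\pm=\pm h$ with $h\ge0$. On the omitted intervals, compare with $t=0$ using (A.1). This gives
$$|\psi(t)|\le h+\kappa\min\{|t|,2r\}\qquad\text{for all }t.\tag{A.3}$$
If $h=\kappa=0$, the minimizers do not depend on $y$, which contradicts $\eta<1$. Two cases remain. In each we find one $\theta$ for which the bracket in (3) is at least $-8\eta$ for all $z$ and $S$.

**Step 4: The case $\kappa r<h$.** Rescale $J$ so that $h=1$, and put $\theta:=\kappa r$. Then $\kappa\le1$ and $|\psi|\le1+2\theta\le3$.

Given $\delta>0$, choose $t_+$ with $|t_++r|\ge r$ and $\max\psi(t_+)\ge1-\delta$. Then $b_+:=t_++r$ is an allowed outlier value, and for every $e\in\mathbb R$,
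$$\psi(b_+-e)\ge1-\theta-\delta-3|e| .$$
For $e<r$ this follows from (A.1). For $e\ge r\ge1$ it follows from $\psi\ge-1-2\theta$. Symmetrically, there is an allowed value $b_-$ with $\psi(b_--e)\le-(1-\theta-\delta)+3|e|$.

For $i\in S$, take $(o_i^+,o_i^-)=(b_-,b_+)$ if $z_i\ge0$, and $(b_+,b_-)$ otherwise. Then
$$w_iz_i\le|z_i|\,(-1+\theta+\delta+3\bar e_i).$$
For $i\notin S$, (A.3) gives $|w_i|\le1+\bar e_i$. Finally, $\langle w,d-z\rangle\le3\eta$. By (A.2) and the Cauchy–Schwarz inequality,
$$\frac\theta r-2\eta\le\kappa(1-\eta)^2\le p_S(z)-(1-\theta-\delta)\,q_S(z)+6\eta .$$
Letting $\delta\to0$ gives $\Delta\ge-8\eta$.

**Step 5: The case $\kappa r\ge h$ and $\kappa>0$.** Let $B:=\sup|\psi|$, and let $\nu$ be the nonnegative measure $\rho_0''$. Every bounded interval satisfies $\nu(I)\le\kappa|I|+2B$. Call an open interval *heavy* if $\nu(I)>3\kappa|I|$. Heavy intervals have length less than $B/\kappa$.

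If heavy intervals covered $[r,T]$, a minimal finite subcover would have overlap at most two. This would give $3\kappa(T-r)\le2\kappa(T-r)+8B$, which fails for large $T$. Hence some $b\ge r$ lies in no heavy interval. At that point $\psi$ is single-valued, and
$$|\psi(t)-\psi(b)|\le2\kappa|t-b|\qquad\text{for all }t.$$

Take $o_i^+=o_i^-=b$ on $S$. Then $|w_i|\le2\kappa\bar e_i$ on $S$, and $|w_i|\le h+\kappa\bar e_i$ off $S$. By (A.2),
$$\kappa\|d\|^2\le h\,(p_S(z)+\eta)+2\kappa\eta\|d\| .$$
Using $h\le\kappa r$ and $\|d\|\ge1-\eta$, we get $1-4\eta\le r(p_S(z)+\eta)$. Thus $p_S(z)-1/r\ge-5\eta$, and the choice $\theta=1$ gives $\Delta\ge-5\eta$. ∎

## Appendix B: Proof of Proposition 2(a)

We build finitely many test signals whose optimality conditions cannot all hold. Averaging convex losses over Gaussian directions is in the spirit of Li and Duan [15]. Here the average is taken over signals, so that each row may have its own loss.

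Fix $\alpha'\in(\alpha_{\rm sep}(r),\alpha)$ and put $\beta:=(\alpha-\alpha')/4$. Choose $L>r$ so that, for every attack, the event $B:=\{|W|>L-r\}$ satisfies
$$\Pr(B)\le\beta,\qquad\mathbb E[X;B]\le P_{\alpha'}/2 .$$
Set
$$c_1:=rP_{\alpha'}/8,\qquad c_0:=2c_1^2\,\varphi(L/c_1),\qquad\delta:=\min\{2c_1/L,\ \beta c_0/2\}.$$
A profile is *ternary* if its values lie in $\{-1,0,1\}$. Every profile is an integral of ternary profiles:
$$U=\int_0^\infty\big(1\{U>h\}-1\{U<-h\}\big)\,dh.\tag{B.1}$$

**Step 1: One mixture of attacks for all profiles.** By Helly's selection theorem, the profiles with $|U|\le1$ form a compact convex subset of $L^1(e^{-|t|}dt)$. On this set, each $G(\cdot,\omega)$ is affine and continuous, since $W$ has a density.

By (9), the open sets $\{U:G(U,\omega)<\delta\}$ cover it as $\omega$ ranges over attacks of size $\alpha'$. Choose a finite subcover, given by $\omega^1,\dots,\omega^K$. The vectors $(G(U,\omega^k))_{k\le K}$ form a compact convex set disjoint from $[\delta,\infty)^K$. Separating these two sets gives probability weights on the attacks such that
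$$\bar G(U)<\delta\qquad\text{for all profiles with }|U|\le1,\tag{B.2}$$
where a bar denotes the weighted average.

**Step 2: A strictly negative bound.** For an odd profile, symmetry and Gaussian conditioning give
$$G_0=\mathbb E[ZU(cZ+\sigma Z')]=\frac cs\,\mathbb E[ZU(sZ)].\tag{B.3}$$
Take $U$ to be $t/L$ clipped to $[-1,1]$. Then $G_0\le c/L$. Off $B$ we have $V=rX/L$, so $G_1\ge rP_{\alpha'}/(2L)$. Now (B.2) gives $\bar c\ge2c_1$. Since $c<1$, the attacks with $c\ge c_1$ have total weight at least $c_1$.

Let $U$ be ternary with $U(L)=1$, and let $a:=\inf\{t\ge0:U(t)=1\}\le L$. For $|t|<a$ we have $U(t)\ge-U(-t)\ge0$. Hence $U\ge\operatorname{sgn}(t)\,1\{|t|>a\}$ almost everywhere. By (B.3),
$$G_0\ge2(c/s)\,\varphi(a/s).$$
This is nonnegative, and it is at least $2c_1\varphi(L/c_1)$ when $c\ge c_1$. Therefore $\bar G_0(U)\ge c_0$.

Modify each attack by setting $\chi=0$ on $B$ and on an independent event of probability $\beta$. The new size is at most $\alpha'+2\beta$. The new $G_1$ is at most $1-\beta$ times the old one, and $G_0$ is unchanged. For the modified mixture,
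$$\bar G(U)\le\delta-\beta c_0\le-\beta c_0/2\qquad\text{for all ternary }U\text{ with }U(L)=1.\tag{B.4}$$

**Step 3: Realizing the mixture in each row.** List attacks $\omega_1,\dots,\omega_N$ whose frequencies tend to the mixture weights as $N\to\infty$. Suppose that $n\ge2N$, and let $\mathbf e_k$ be the standard basis of $\mathbb R^n$. Define $2N$ *probes* $(\xi_j,v_j^\pm)$ by
$$\xi_j:=s_j\mathbf e_{2j-1},\qquad v_j^\pm:=\frac{-c_j\mathbf e_{2j-1}\pm\sigma_j\mathbf e_{2j}}{s_j}.$$
They satisfy
$$v_j^++v_j^-=-\frac{2c_j}{s_j^2}\,\xi_j.\tag{B.5}$$

For row $i$ and a probe $(\xi,v)$, put $z=a_i^\top\xi$, $\zeta=a_i^\top v$, $X=|\zeta|$, and $W=-z\operatorname{sgn}\zeta$. The pair $(X,W)$ has the law prescribed by the corresponding attack. Draw a mark $\chi$ from its conditional law given $(X,W)$, independently for each row and probe. Define
$$\hat G_i(U):=\frac1{2N}\sum_{\text{probes}}X\{\chi\,U(r-W)-(1-\chi)\,U(W)\}.$$

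Every profile dominates its odd part $U_{\rm o}$, which is nondecreasing. By (B.5), for each $j$,
$$\sum_\pm XU(W)\ge-(\zeta^++\zeta^-)\,U_{\rm o}(z)=\frac{2c_j}{s_j^2}\,z\,U_{\rm o}(z)\ge0.\tag{B.6}$$

Call row $i$ *good* if $\hat G_i(U)\le0$ for all ternary $U$ with $U(L)=1$. A ternary profile is a difference of indicators of half-lines. The Glivenko–Cantelli theorem with the integrable weight $X$, applied to each attack and each sign, shows that $\hat G_i\to\bar G$ uniformly over ternary profiles. By (B.4), we can fix $N$ so that a row is good with probability at least $1-\beta$. Set $n_0:=2N$.

In every row that is not good, reset all marks to zero. We claim that
$$\hat G_i(U)\le0\qquad\text{for every row }i\text{ and every profile }U.\tag{B.7}$$
For a reset row this follows from (B.6). For a good row, by (B.1), it remains to consider ternary $U$ with $U(L)\le0$. Such a $U$ vanishes on $[-L,L]$. Since $\chi=1$ implies $|W|\le L-r$, all terms $\chi V$ vanish, and (B.6) applies again.

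The rows are i.i.d. and $N$ is fixed. Hence w.h.p. each probe has at most $(\alpha'+3\beta+o(1))m\le\alpha m$ zero marks, and $\|\xi_j\|_A<1$ for all $j$. Fix such a design and such marks. The rest of the proof is deterministic.

**Step 4: Reduction to smooth convex summands.** Suppose that a separable model is exact. Then $R$ is finite on the unit ball of $\|\cdot\|_A$. Every $J_y$, and hence $R$, is continuous in the interior of this ball.

To each probe $(\xi,v)$ add its mirror $(-\xi,-v)$, with the same marks. Choose $t>0$ so that all $4N$ signals $\xi-tv$ lie in the open unit ball. Let $Y_i$ consist of the clean responses $a_i^\top(\xi-tv)$ and one further value $y_\infty$, at distance at least $r$ from all of them. Exactness gives
$$J_y(\xi)>J_y(\xi-tv)\tag{B.8}$$
for every probe and every $y\in\prod_iY_i$ that is admissible for $\xi-tv$.

Convolve $J_y$ in $x$ with a smooth probability density of small support. On a smaller open ball containing all the points above, this preserves convexity and the form (1), and it makes the summands smooth. If the support is small enough, it also preserves the finitely many strict inequalities (B.8).

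Let primes denote derivatives in the second argument of $\ell_i$. Choose $b_i\in C^2(\mathbb R)$ with $b_i''=\min_{y\in Y_i}\ell_i''(y,\cdot)$. Subtract $b_i$ from $\ell_i$, and add $\frac1m\sum_ib_i(a_i^\top x)$ to $R$. This leaves $J_y$ unchanged and makes $\ell_i(y,\cdot)$ convex for $y\in Y_i$.

The new $R$ is convex too. At each $x$, its Hessian equals $\nabla^2J_y(x)$ for the $y$ that attains the minima. Finally, (B.8) and convexity give
$$v^\top\nabla J_y(\xi)>0\tag{B.9}$$
for the same probes and data.

**Step 5: The contradiction.** For $\varsigma=\pm1$, define
$$U_i^\varsigma(w):=\max\big\{\varsigma\,\ell_i'(y,\varsigma w):\ y\in Y_i,\ \ \varsigma y\le w-r\ \text{ or }\ y=y_\infty\big\}.$$
This is a maximum of nondecreasing functions over a set that grows with $w$, so it is nondecreasing. Taking $y=y_\infty$ shows that $U_i^+(w)+U_i^-(-w)\ge0$. Thus $U_i:=U_i^++U_i^-$ is a profile.

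For each probe $(\xi,v)$ we choose data row by row. Put $\varsigma=\operatorname{sgn}\zeta$, so that $W=-\varsigma z$. The clean response $y^0=z-t\zeta$ satisfies $\varsigma y^0\le-W$.

- If $\chi=1$, set $y_i=y^0$. This value is eligible in the maximum defining $U_i^\varsigma(r-W)$. By convexity,
$$\zeta\,\ell_i'(y_i,z)\le X\varsigma\,\ell_i'(y_i,z+\varsigma r)\le X\,U_i^\varsigma(r-W).$$
- If $\chi=0$, let $y_i$ attain the maximum defining $U_i^{-\varsigma}(W)$. Then
$$\zeta\,\ell_i'(y_i,z)=-X\,U_i^{-\varsigma}(W).$$
Either $y_i=y_\infty$, or $\varsigma y_i\ge r-W\ge\varsigma y^0+r$. In both cases $|y_i-y^0|\ge r$.

These data are admissible for $\xi-tv$, so (B.9) applies. A probe and its mirror have the same $X$, $W$, and $\chi$, and opposite signs $\varsigma$. Summing (B.9) over all $4N$ probes and using (B.5) gives
$$0<\frac{2N}m\sum_{i=1}^m\hat G_i(U_i)-\sum_{j=1}^N\frac{2c_j}{s_j^2}\,\xi_j^\top\big(\nabla R(\xi_j)-\nabla R(-\xi_j)\big).$$
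The first sum is nonpositive by (B.7). The second sum is nonnegative because $R$ is convex. This contradiction proves the claim. ∎
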